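\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Bias Estimates for Feynman-Kac Particle Models\\[3pt] without Moment Conditions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The logarithm of the particle estimate of a Feynman-Kac normalizing constant is biased. With $N$ particles and $n$ time steps, this bias is commonly taken to be of order $n/N$. This article determines it for a class of stable, time-inhomogeneous models whose potentials need no upper bound and no moment beyond the first. Up to constant factors and an additive term $n/N$, the bias equals the free energy lost when each potential $G_p$ is replaced by $G_p/(1+h_p/N)$, where $h_p$ is the expected future weight. The estimate is non-asymptotic and holds for every horizon. When large values of $h_p$ do not cluster, we also find the exact first order term and the limit law of the estimate, which need not be lognormal. For homogeneous models in this class, the bias per step is $\mathcal{O}(1/N)$ if and only if the leading eigenfunction is square integrable. For diffusion Monte Carlo on the $d$-dimensional harmonic oscillator with guiding function $e^{-a|x|^2/2}$, $a>3$, it is equivalent to an explicit constant times $N^{-2/(a-1)}(\log N)^{d/2-1}$.
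\end{abstract}

\section{Introduction}

Likelihoods of hidden Markov models, probabilities of rare events and ground state energies can all be read from the normalizing constant of a Feynman-Kac formula; see \cite{dm}. A system of $N$ interacting particles, run for $n$ steps, estimates this constant without bias. Often, however, the quantity of interest is its logarithm, and the logarithm of the estimate is too small on average. In quantum Monte Carlo this error is called the population control bias \cite{heth}. The error per time step does not vanish in a long run, and it is usually removed by extrapolating in $1/N$.

The classical theory assumes that the expected future weights are bounded above and below. It gives a bias of order $1/N$ per step \cite{dm,rousset} and a lognormal limit when $N$ is proportional to $n$ \cite{bdd}. Under such a two-sided bound, Chan, Del Moral and Jasra \cite{cdj} proved that the law of an ancestral line is within a factor $1\pm Cn/N$ of its target. Non-compact models are treated in \cite{wkj,cdm,dgj}, under Lyapunov conditions that keep the relevant variances finite. On the other hand, simulations of quantum systems have shown biases that decay much more slowly than $1/N$ \cite{bm,byp}.

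Slow corrections are familiar for noisy fronts, where Brunet and Derrida \cite{bd97} proposed to model a finite population by a deterministic cutoff. The resulting order $(\log N)^{-2}$ is proved in \cite{bg} for selection by rank. Cutoff arguments also predict fractional powers of $N$ for certain fronts \cite{bhk} and Fleming-Viot systems \cite{bd26}. Related rigorous results concern branching systems with no constraint on the population size \cite{tour} and models with independent generations \cite{schw}. We know of no published theorem that gives the order of the bias of a general Feynman-Kac particle model when the variances are infinite.

In this article we drop the upper bound on the future weights and put no moment condition in its place. Under a regeneration assumption, Theorem~\ref{T1} shows that the bias is given, up to constants and a term $n/N$, by an explicit cutoff of the potentials. The constants do not depend on the horizon, on $N$ or on the tails of the weights. Theorem~\ref{T2} gives the exact first order term and the limit law of the estimate when large weights do not cluster. Both theorems allow time-inhomogeneous models.

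As a consequence we obtain a necessary and sufficient condition for the $1/N$ law in the homogeneous case (Theorem~\ref{T3}). The condition already fails for the harmonic oscillator with a narrow Gaussian guiding function, where every exponent in $(0,1)$ occurs (Corollary~\ref{C1}).

Our starting point is the leave-one-out treatment of ratios of empirical means in \cite[Proposition A.2]{cdj}. We replace it by an inequality that needs no upper bound on the denominator. Iterating that inequality leads to a nonlinear recursion, which we control by Nummelin's splitting \cite{num}. The lower bounds use a size-biased law of the system, which is the frozen path construction of \cite{adh,dkp}. Our assumptions do exclude confining potentials that vanish at infinity, as in \cite{dgj}. Some restriction in that direction is needed, since the particles can then escape for every $N$ \cite{cdm}.

Section~\ref{s2} introduces the models. Section~\ref{s3} describes the particle system and states the main results. Section~\ref{s4} states their consequences for homogeneous models. The proofs are in Section~\ref{s5}, and the appendix collects the estimates for independent samples.

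\section{Feynman-Kac Models and their Cutoff}\label{s2}

\subsection{Notation}

We write $\mu(f)=\int f\,d\mu$ and $\mu(f;A)=\mu(f1_A)$. A kernel $Q$ acts on functions by $Q(f)(x)=\int Q(x,dy)f(y)$ and on measures by $(\mu Q)(f)=\mu(Q(f))$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameter $\rho$ of the assumptions below. For $x\geq0$ and $u\in\RR$ we set
$$
L(x)=x-\log(1+x),\qquad L_u(x)=(1+x)^{iu}-1-iux .
$$

\subsection{Feynman-Kac Models}

Fix a horizon $n\geq1$, measurable spaces $S_0,\dots,S_n$, an initial law $\eta_0$, Markov kernels $M_p$ from $S_{p-1}$ to $S_p$, and potentials $G_p:S_p\to(0,\infty)$. Put
$$
Q_p(x,dy)=G_{p-1}(x)M_p(x,dy),\qquad Q_{p,q}=Q_{p+1}\cdots Q_q .
$$
We suppose that the constants $\eta_0Q_{0,p}(1)$ are finite, and rescale the potentials so that they all equal $1$. Then $\eta_p=\eta_0Q_{0,p}$ is a probability measure. The path measure and the expected future weights are
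$$
\QQ(d(x_0,\dots,x_n))=\eta_0(dx_0)\prod_{p=1}^nQ_p(x_{p-1},dx_p),\qquad h_p=Q_{p,n}(1).
$$
Under $\QQ$ the coordinates $X_p$ form a Markov chain, and $X_p$ has law $h_p\eta_p$. Functions on $S_p$ are regarded as functions of $X_p$.

Given $N$, set
$$
\kappa_p=\frac1{1+h_p/N},\qquad F_p=h_p(1-\kappa_p)=\frac{h_p^2}{N+h_p},
$$
and
\begin{equation}\label{defE}
\Ea=-\log\QQ\Big(\prod_{p<n}\kappa_p\Big),\qquad \Sa=\sum_{p<n}\eta_p(F_p),\qquad \Delta=\max_{p<n}\eta_p(F_p).
\end{equation}
Thus $e^{-\Ea}$ is the normalizing constant of the model with cutoff potentials $G_p/(1+h_p/N)$. Note that $\eta_p(F_p)=\QQ(1-\kappa_p)\geq1/(N+1)$, by Jensen's inequality.

\subsection{Illustration}\label{illus}

Let $\mathcal H=-\frac12\nabla^2+\frac12|x|^2$ on $\RR^d$. Diffusion Monte Carlo with guiding function $\Psi(x)=e^{-a|x|^2/2}$ and time step $\tau>0$, without discretization error, is the particle model associated with
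\begin{equation}\label{dmc}
Q(f)=\Psi^{-1}e^{-\tau\mathcal H}(\Psi f),\qquad G=Q(1),\qquad M=Q/G .
\end{equation}
The leading eigenvalue is $\lambda=e^{-\tau d/2}$. The choice $a=1$ is the exact ground state. For $a>1$ the guide is too narrow, and the potential and the future weights are unbounded.

\section{Mean Field Particle Models}\label{s3}

\subsection{Description of the Models}

Put $\mu_0=\eta_0$. Given the past, the particles $\xi_p^1,\dots,\xi_p^N$ are independent with law $\mu_p$, and
$$
m_p=\frac1N\sum_{i=1}^N\delta_{\xi^i_p},\qquad \mu_{p+1}=\frac{m_pQ_{p+1}}{m_p(G_p)},\qquad Z_p=\prod_{j<p}m_j(G_j).
$$
With our normalization $\EE Z_n=1$, so the bias to be estimated is $-\EE\log Z_n\geq0$. We write $\QQ^N$ for the law of the ancestral line of $\xi^1_n$.

\subsection{A Two-Sided Bias Estimate}

The following assumptions involve a single constant $\rho\geq2$.

\begin{itemize}
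\item[\bf(H1)] $Q_{p,q}(1)\geq1/\rho$ for $0\leq p\leq q\leq n$.
\item[\bf(H2)] There are functions $s_p:S_{p-1}\to[0,\infty)$ and $\psi_p:S_p\to[1,\rho]$, and probability measures $\nu_p$ on $S_p$ with $\nu_0=\eta_0$, such that for $1\leq p\leq n$
$$
R_p(x,dy):=Q_p(x,dy)-s_p(x)\nu_p(dy)\geq0,\qquad \nu_{p-1}(s_p\wedge1)\geq1/\rho,
$$
and $Q_p(\psi_p)\geq\psi_{p-1}$ on the set $\{s_p<1/\rho\}$.
\item[\bf(H3)] $\nu_pR_{p+1}\cdots R_q(h_q)\leq\rho\,e^{-(q-p)/\rho}$ for $0\leq p\leq q\leq n$.
\end{itemize}

Assumption (H1) is the lower half of the two-sided bound in \cite{cdj}. Assumption (H2) is a minorization, together with a condition that stops the population from getting lost where the potential is low. One can take $\psi_p=1$ if $s_p\geq1/\rho$ wherever $G_{p-1}<1$, and $\psi_p\propto h_p$ if the $h_p$ are bounded. Assumption (H3) says that the regeneration times under $\QQ$ have exponential tails.

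\begin{theo}\label{T1}
Assume (H1)--(H3). There are constants $c,C$, depending only on $\rho$, such that for every $N$ with $\Delta\leq c$,
\begin{equation}\label{main}
c\,\Ea\ \leq\ -\EE\log Z_n+\frac nN\ \leq\ C\,\Ea .
\end{equation}
In addition, $c\,\Sa/\log N\leq\Ea\leq C\,\Sa$, $\ \EE(1/Z_n)\leq e^{C\Ea}$, and
\begin{equation}\label{path}
\prod_{p<n}\Big(1+\frac{Ch_p}N\Big)^{-1}\ \leq\ \frac{d\QQ^N}{d\QQ}\ \leq\ e^{C\Ea}.
\end{equation}
\end{theo}

The condition $\Delta\leq c$ asks that $N$ be large enough for a single step of importance sampling from $\eta_p$ to $h_p\eta_p$. It does not tie $N$ to $n$. If the $h_p$ are bounded, then $\Ea$ is of order $n/N$ and \eqref{path} takes the form found in \cite{cdj}, where no regeneration is needed.

\begin{rem}\label{R1}
Assumption (H3) follows from a drift condition, after enlarging $\rho$. Suppose that (H1) and (H2) hold with $s_p=\delta1_{B_{p-1}}$. Let $W_p\geq h_p$ satisfy $\eta_0(W_0)\leq K$, $\ Q_p(W_p)\leq K$ on $B_{p-1}$, and $Q_p(W_p)\leq(1-1/K)W_{p-1}$ off $B_{p-1}$. Put $t=\delta/(2\rho K)$ and $V_p=h_p+tW_p$. On $B_{p-1}$ we have $h_{p-1}\leq K$, so $R_p(V_p)\leq h_{p-1}-tK\leq(1-t)V_{p-1}$. Off $B_{p-1}$ we have $R_p(V_p)\leq(1-\frac{t}{K(1+t)})V_{p-1}$. Since $\nu_p(W_p)\leq K/\delta$ for $p\geq1$, (H3) follows.
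\end{rem}

\begin{rem}
Suppose that $\nu_p/K\leq M_p(x,\cdot)\leq K\nu_p$ and $G_p\geq1/K$, the potentials being otherwise arbitrary. Take $s_p=G_{p-1}/K$. Then $Q_{p,q}(1)/G_p\in[K^{-2},K^2]$ for $p<q$, and $R_p(h_p)\leq(1-K^{-2})h_{p-1}$. Hence (H1)--(H3) hold with $\rho$ depending only on $K$.
\end{rem}

\subsection{The First Order Term and the Limit Law}

Now let $N\to\infty$. The model and the horizon may depend on $N$ in any way. Write
$$
H_{r,q}=\sum_{r\vee0\leq j<q}h_j(X_j).
$$
The next assumption says that a large weight is seldom preceded closely by another.

\begin{itemize}
\item[\bf(H4)] With $k=\lceil\log^2N\rceil$, we have $\ \sum_{q<n}\QQ\big((1-\kappa_q)\,(1\wedge (H_{q-k,q}/N))\big)=o(\Sa)$.
\end{itemize}

\begin{theo}\label{T2}
Assume (H1)--(H3) with a fixed $\rho$, (H4), and $\Delta\to0$. Then
\begin{equation}\label{first}
-\EE\log Z_n+\frac n{2N}\ \sim\ \sum_{p<n}N\,\eta_p\big(L(h_p/N)\big).
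\end{equation}
If moreover $\Sa$ stays bounded, then for every $u\in\RR$
\begin{equation}\label{law}
\EE\big(Z_n^{iu}\big)=\exp\Big\{\sum_{p<n}N\,\eta_p\big(L_u(h_p/N)\big)-iu(iu-1)\frac{n}{2N}\Big\}+o(1).
\end{equation}
\end{theo}

\section{Homogeneous Models and Diffusion Monte Carlo}\label{s4}

\subsection{Description of the Models}

Let $Q=GM$ be independent of time. Suppose that $\eta Q=\lambda\eta$ and $Q(h)=\lambda h$ for a probability measure $\eta$ and a function $h$ with $\eta(h)=1$ and $\inf h>0$. We take $\eta_0=\eta$ and $G_p=G/\lambda$. The model is called \emph{regular} if (H1)--(H3) hold for all $n$ with the same $\rho$, and with $h$ in place of $h_q$. The Markov kernel $P(f)=Q(hf)/(\lambda h)$ has invariant law $\eta^h=h\eta$.

The population control bias $b_N$ is defined as any limit point, as $n\to\infty$, of
$$
-\frac1n\,\EE\log Z_n=\log\lambda-\frac1n\sum_{p<n}\EE\log m_p(G).
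$$
With $f_N=1\wedge(h/N)$, a sufficient condition for the absence of clusters is
\begin{equation}\label{pair}
\sup_{j\geq1}\ \eta^h\big(f_N\,P^j(f_N)\big)=o\big(\eta^h(f_N)/\log^2N\big).
\end{equation}

\subsection{A Criterion for the $1/N$ Law}

\begin{theo}\label{T3}
Consider a regular model, and let $\sigma^2=\eta(h^2)-1\in[0,\infty]$.
\begin{enumerate}
\item[(i)] We have $Nb_N\to\sigma^2/2$. In particular, $b_N=\mathcal O(1/N)$ if and only if $\eta(h^2)<\infty$. In that case, if $n/N\to t$, then $\log Z_n$ converges in law to $\mathcal N(-t\sigma^2/2,\,t\sigma^2)$.
\item[(ii)] Suppose that $x\mapsto\eta(h>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. Then $b_N=N^{1-\alpha+o(1)}$. If \eqref{pair} also holds, then
$$
b_N\sim\frac{\pi}{|\sin\pi\alpha|}\,N\,\eta(h>N),
$$
and, when $nN\eta(h>N)\to t$,
$$
\EE\big(Z_n^{iu}\big)\to\exp\Big\{t\int_0^\infty L_u(x)\,\alpha x^{-\alpha-1}dx\Big\}.
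$$
\end{enumerate}
\end{theo}

\begin{cor}\label{C1}
Consider the model \eqref{dmc} with $a>1$, and put $\alpha=(a+1)/(a-1)$. For every $\tau>0$,
$$
b_N\sim\begin{cases}
\dfrac1{2N}\Big[\big(1-\tfrac14(a-1)^2\big)^{-d/2}-1\Big]&\text{if }a<3,\\[10pt]
\dfrac{(\frac12\log N)^{d/2}}{2N\,\Gamma(d/2+1)}&\text{if }a=3,\\[10pt]
\dfrac{\pi}{|\sin\pi\alpha|}\Big(\dfrac2{a+1}\Big)^{\alpha d/2}\dfrac{(\alpha\log N)^{d/2-1}}{\Gamma(d/2)}\;N^{-2/(a-1)}&\text{if }a>3.
\end{cases}
$$
\end{cor}

The bias of the estimated energy is $b_N/\tau$. For $a>3$, keeping $\EE\log Z_n$ bounded takes $n^{(a-1)/2}$ particles, up to logarithmic factors. The one-step weights give no warning of this: any fixed moment of $G$ under $\eta$ is finite once $\tau$ is small.

\section{Regeneration and Semigroup Estimates}\label{s5}

Throughout this section (H1)--(H3) hold, and $\Delta$ is smaller than a constant depending only on $\rho$. Since $\Delta\geq1/(N+1)$, we may assume $N\geq2\rho$.

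\subsection{Regeneration Analysis}

We attach a mark $I_p\in\{0,1\}$ to $X_p$, with $I_0=1$. The mark is $1$ when the transition uses the part $s_p\nu_p$ of $Q_p$, and $0$ when it uses $R_p$. From now on the particles are marked ancestral lines, and $\eta_p,\mu_p,m_p$ are measures on marked paths. Erasing the marks gives back the original system. For a function $f$ of the path up to time $q$ we have $\QQ(f)=\eta_q(fh_q)$.

We call $p$ a regeneration time if $I_p=1$. Let $\ell_q$ be the last regeneration time in $[0,q]$. Let $T_p$ be the first one in $(p,n]$, with $T_p=n$ if there is none. Under $\QQ$, given $I_p=1$, the path from time $p$ on is independent of the past, and $X_p$ has law proportional to $h_p\nu_p$. Since $1/\rho\leq\nu_p(h_p)\leq\rho$, the assumptions give
\begin{equation}\label{tails}
\begin{gathered}
\eta_q(h_q;\ell_q=r)\leq\rho e^{-(q-r)/\rho},\qquad \QQ(\ell_q=r\mid I_r=1)\leq\rho^2e^{-(q-r)/\rho},\\
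\QQ(I_{r+1}=1\mid I_r=1)\geq\rho^{-3}.
\end{gathered}
\end{equation}

A function $g$ of $(X_q,I_q)$ is called \emph{admissible} if $1/\rho\leq g\leq\rho h_q$. Examples are $1$, and $h_q+f$ with $0\leq f\leq h_q$. For admissible $g$ and $p\leq q$ we put $g_p=Q_{p,q}(g)$, so that $\rho^{-2}\leq g_p\leq\rho h_p$.

\begin{lem}\label{L1}
For $p\leq q\leq n$ and $k\geq0$,
\begin{equation}\label{age}
\QQ(\ell_q\leq q-k\mid I_p=1)\leq Ce^{-k/\rho},\qquad\QQ(I_q=1\mid I_p=1)\geq c .
\end{equation}
Moreover, $\eta_p(|g_p-\eta_q(g)h_p|)\leq\beta(q-p)$ for every admissible $g$, where $\beta$ depends only on $\rho$ and tends to $0$ at infinity.
\end{lem}

\begin{proof}
The first bound follows by summing \eqref{tails}. Fix $k$ so that it is at most $1/2$. Then some $r\in(q-k,q]$ with $r\geq p$ satisfies $\QQ(I_r=1\mid I_p=1)\geq1/(2k)$. The last bound in \eqref{tails} now gives $\QQ(I_q=1\mid I_p=1)\geq\rho^{-3k}/(2k)$.

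Next, $g_p/h_p=\QQ(g/h_q\mid X_p)$. Two independent paths with law $\QQ$ have the same conditional law after their first common regeneration time in $(p,q]$. Hence $\eta_p(|g_p-\eta_q(g)h_p|)$ is at most $\rho$ times the probability that there is no such time.

Let $k=\lfloor\sqrt{q-p}\rfloor\geq1$. Call a state at time $t$ good if a regeneration in $(t,t+k]$ has conditional probability at least $1/2$. By \eqref{age} and Markov's inequality, $X_t$ fails to be good with probability at most $Ce^{-k/\rho}$. From a good state, $I_{t+k}=1$ has probability at least $c$. Applying this at $t=p,p+k,\dots,p+(k-1)k$ bounds the probability of no common regeneration by $(1-c^2)^k+Cke^{-k/\rho}$.
\end{proof}

We now localize the cost of the cutoff. For $p<n$ set
$$
\Pi_p=\prod_{p\leq j<T_p}\kappa_j,\qquad \eps_p=\QQ(1-\Pi_p\mid I_p=1),\qquad D_p=h_p\,\QQ(1-\Pi_p\mid X_p).
$$
Put also $D_n=0$, $\ \eps_{r,q}=\sum_{r\leq j<q}\eps_j$ and $\bar\eps=\max_p\eps_p$. Note that $\nu_p(D_p)=\nu_p(h_p)\eps_p\leq\rho\eps_p$.

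\begin{prop}\label{P1}
We have $\eta_p(D_p)\leq C\sqrt\Delta$ and $c/N\leq\eps_p\leq C\sqrt\Delta$. Furthermore,
\begin{equation}\label{compare}
c\,\Sa/\log N\leq\eps_{0,n}\leq C\,\Sa,\qquad c\,\eps_{0,n}\leq\Ea\leq C\,\eps_{0,n},
\end{equation}
and
\begin{equation}\label{long}
\sum_{r\leq q<n}e^{-(q-r)/(2\rho)}\,\eps_{r,q}^2\leq C\,\bar\eps\,\eps_{0,n}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{age}, $\eta_p(D_p)=\QQ(1-\Pi_p)\leq k\Delta+Ce^{-k/\rho}$ for every $k$; take $k=\lceil\Delta^{-1/2}\rceil$. The bounds on $\eps_p$ follow from $\QQ(I_p=1)\geq c$ and $1-\kappa_p\geq c/N$.

The intervals $[r,T_r)$ with $I_r=1$ and $r<n$ partition $\{0,\dots,n-1\}$. Hence $\sum_r\QQ(I_r=1)\eps_r\leq\Sa$. Conversely $\QQ(1-\kappa_q;\ell_q=r)\leq\eps_r$, so $\Sa\leq k\eps_{0,n}+Cne^{-k/\rho}$. Taking $k=\lceil\rho\log N\rceil$ and using $n/N\leq C\eps_{0,n}$ proves the first half of \eqref{compare}. For \eqref{long}, use $\eps_{r,q}^2\leq(q-r)\bar\eps\,\eps_{r,q}$ and note that a given index lies in at most $l$ intervals of length $l$.

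It remains to estimate $\Ea$. Decomposing at $T_r$ and using backward induction on $r$ gives
\begin{equation}\label{surv}
\QQ\Big(\prod_{r\leq j<q}\kappa_j\ \Big|\ I_r=1\Big)\geq\prod_{r\leq j<q}(1-\eps_j).
\end{equation}
In particular $\Ea\leq C\eps_{0,n}$. For the converse put $y_q=\QQ(\prod_{j<q}\kappa_j)$ and $x_q=\QQ(\prod_{j<q}\kappa_j;I_q=1)$. By \eqref{tails} and \eqref{surv},
$$
y_q\leq\rho^2\sum_{r\leq q}x_re^{-(q-r)/\rho},\qquad x_r(1-\bar\eps)^{q-r}\leq y_q,\qquad x_{r+1}\geq(\rho^{-3}-\bar\eps)x_r .
$$
Since $\bar\eps$ is small, the second inequality shows that the terms $r\leq q-k$ contribute at most $y_q/2$ to the first, for some $k=k(\rho)$. So $x_r\geq cy_q$ for some $r\in(q-k,q]$, and the third inequality yields $x_q\geq cy_q$.

Finally let $Y_p=y_n+\sum_{p\leq r<n}x_r\eps_r$. By telescoping, $Y_p$ is the mean of $\prod_{j<T}\kappa_j$, where $T$ is the first regeneration time in $[p,n]$, or $n$ if there is none. Thus $Y_0=1$, $Y_p\leq y_p$ and $Y_n=e^{-\Ea}$. Therefore $Y_{p+1}=Y_p-x_p\eps_p\leq(1-c\eps_p)Y_p$, which gives $\Ea\geq c\eps_{0,n}$.
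\end{proof}

\subsection{Technical Results}

The following lemma, proved in the appendix, takes the place of the ratio estimate of \cite{cdj}.

\begin{lem}\label{L2}
Let $m$ be the empirical measure of $N$ independent samples from $\mu$. For $f\geq0$ and $g\geq1$,
\begin{equation}\label{ratio}
\EE\Big(\frac{m(f)}{m(g)}\Big)\leq\frac{\mu(f)}{\mu\big(g/(1+g/N)\big)},\qquad \EE\big(m(f)\,m(g)\big)\leq\mu\big(f(1+g/N)\big)\,\mu(g).
\end{equation}
If $g=w(1+2w/N)$ with $1\leq w\leq N/2$, the first bound is at most $\mu(f)/\mu(w)$.
\end{lem}

Write $\EE_r$ for conditional expectation given the generations before $r$. For $r\leq q$ put $\gamma_{r,q}=(Z_q/Z_r)\,\mu_q$. Then
\begin{equation}\label{rec}
\gamma_{r,p+1}(f)=\gamma_{r,p}(1)\,m_p(Q_{p+1}(f)),\qquad\text{and so}\qquad\EE_r\,\gamma_{r,q}(f)=\mu_rQ_{r,q}(f).
\end{equation}

\begin{prop}\label{P2}
Let $r\leq q\leq n$. Let $g$ be admissible at time $q$, and let $f\geq0$ be a function of the marked path up to time $q$. With
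$$
U=e^{C\eps_{r,q}}\min\Big\{C,\ \frac{1+C\mu_r(D_r)}{\mu_r(g_r)}\Big\},
$$
we have
\begin{gather}
\EE_r\Big(\frac{\gamma_{r,q}(f)}{\gamma_{r,q}(g)}\Big)\leq U\,\mu_rQ_{r,q}(f),\qquad\EE_r\Big(\frac1{\gamma_{r,q}(g)}\Big)\leq U,\label{inv}\\
\EE_r\big(\gamma_{r,q}(f)\,\gamma_{r,q}(g)\big)\leq\mu_r(g_r)\ \mu_rQ_{r,q}\Big(f\prod_{r\leq j<q}(1+\rho^3h_j/N)\Big).\label{prod}
\end{gather}
\end{prop}

\begin{proof}
For \eqref{prod}, use \eqref{rec} and the second bound in \eqref{ratio} at times $p=q-1,\dots,r$, with the function $\rho^2g_p\in[1,\rho^3h_p]$.

For \eqref{inv} we construct functions to which the first bound can be applied repeatedly. Let $A=2\rho^4$, $A'=2\rho A$ and $\hat\kappa_j=(1+A'h_j/N)^{-1}$. For $p\leq q$ define
$$
v_p=Q_{p,q}\Big(g\prod_{p\leq j<T_p\wedge q}\hat\kappa_j\Big),\qquad w_p=\max(Av_p,\psi_p).
$$
Then $v_q=g$, $w_q=Ag$, and
\begin{equation}\label{vrec}
v_{p-1}=\hat\kappa_{p-1}\big[R_p(v_p)+s_p\,\nu_p(g_p)\big].
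\end{equation}
For $p<q$ we have $Av_p\leq A\rho h_p\hat\kappa_p\leq N/2$, so $1\leq w_p\leq N/2$. Since $\hat\kappa_j\geq\kappa_j^{A'}$ and $1-y^{A'}\leq A'(1-y)$ on $[0,1]$,
\begin{equation}\label{defect}
0\leq g_p-v_p\leq\rho A'D_p .
\end{equation}
Put $\eps'_p=\eps_p1_{p<q}+1/N$. It follows that $\nu_p(v_p)\geq(1-C\eps_p')\nu_p(g_p)\geq1/(2\rho^2)$.

We claim that for $1\leq p\leq q$,
\begin{equation}\label{sub}
Q_p(w_p)\geq e^{-C\eps'_p}\,w_{p-1}(1+2w_{p-1}/N).
\end{equation}
It suffices to check this with $w_{p-1}$ replaced by $Av_{p-1}$ and by $\psi_{p-1}$. In the first case, \eqref{vrec} gives
$$
Q_p(w_p)\geq A\big[R_p(v_p)+s_p\nu_p(v_p)\big]\geq(1-C\eps'_p)\,Av_{p-1}\,(1+A'h_{p-1}/N),
$$
and $A'h_{p-1}\geq2Av_{p-1}$. In the second case, we have $Q_p(w_p)\geq\psi_{p-1}$ everywhere. On $\{s_p<1/\rho\}$ this is (H2), and elsewhere $Q_p(w_p)\geq A\nu_p(v_p)/\rho\geq\rho$. Since $1+2\psi_{p-1}/N\leq e^{2\rho/N}$, the claim follows.

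By \eqref{rec}, \eqref{sub} and Lemma~\ref{L2}, for $r\leq p<q$ and $f'\geq0$,
$$
\EE_p\Big(\frac{\gamma_{r,p+1}(f')}{\gamma_{r,p+1}(w_{p+1})}\Big)\leq e^{C\eps'_{p+1}}\frac{\gamma_{r,p}(Q_{p+1}(f'))}{\gamma_{r,p}(w_p)},\qquad
\EE_p\Big(\frac1{\gamma_{r,p+1}(w_{p+1})}\Big)\leq\frac{e^{C\eps'_{p+1}}}{\gamma_{r,p}(w_p)} .
$$
We iterate, noting that $\sum_{r<p\leq q}\eps_p'\leq C\eps_{r,q}$. This gives \eqref{inv} with $e^{C\eps_{r,q}}A/\mu_r(w_r)$ in place of $U$. To conclude, $\mu_r(w_r)\geq1$, and by \eqref{defect}
$$
A\mu_r(g_r)\leq\mu_r(w_r)+C\mu_r(D_r)\leq\mu_r(w_r)\big(1+C\mu_r(D_r)\big).
$$
This proves \eqref{inv}.
\end{proof}

Let $\theta_r=\mu_r(I_r=1)$ and $\bar\theta_r=\eta_r(I_r=1)$. By \eqref{age}, $\bar\theta_r=\QQ(I_r=1)/\nu_r(h_r)\geq c$. An \emph{$(r,q)$-function} is a non-negative function of $(X_r,\dots,X_q)$ multiplied by $1_{\ell_q=r}$. For such a function $f$,
\begin{equation}\label{fresh}
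\mu_rQ_{r,q}(f)=(\theta_r/\bar\theta_r)\,\eta_q(f).
\end{equation}

\begin{lem}\label{L3}
For every $(r,q)$-function $f$,
\begin{equation}\label{apriori}
\EE\mu_q(f)\leq Ce^{C\eps_{r,q}}\,\EE(\theta_r)\,\eta_q(f),\qquad\EE\mu_q(h_q;\ell_q=r)\leq Ce^{-(q-r)/(2\rho)}\,\EE(\theta_r).
\end{equation}
For every function $f$ on $S_q$ with $0\leq f\leq\rho h_q$,
\begin{equation}\label{sqrt}
\EE\mu_q(f)\leq C\sqrt{\eta_q(f)}.
\end{equation}
Finally, $\EE(\theta_q)\geq c$ for all $q\leq n$.
\end{lem}

\begin{proof}
The first bound is \eqref{inv} with $g=1$, combined with \eqref{fresh}. As $\Delta$ is small, its exponential factor is at most $e^{(q-r)/(4\rho)}$. The second bound then follows from \eqref{tails}. For \eqref{sqrt}, sum the first bound over $r$, using $\eta_q(f;\ell_q=r)^2\leq\eta_q(f)\,\rho^2e^{-(q-r)/\rho}$.

Since $h_q\geq1/\rho$, we get $1\leq C\sum_{r\leq q}e^{-(q-r)/(2\rho)}\EE(\theta_r)$. As $\theta_r\leq1$, there is $k=k(\rho)$ such that $\EE(\theta_r)\geq c$ for some $r\in(q-k,q]$.

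To pass from $r$ to $r+1$, let $V=m_r(s_{r+1}\wedge1)\leq1$. Then $\EE V\geq\EE(\theta_r)/\rho$ and $\theta_{r+1}\geq V/m_r(G_r)$. Also $G_r\leq\rho h_r$, so $\EE m_r(G_r)\leq C$ by \eqref{sqrt}. The Cauchy-Schwarz inequality gives $(\EE V)^2\leq C\,\EE(\theta_{r+1})$. At most $k$ such steps prove the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The comparison of $\Ea$ and $\Sa$ is in \eqref{compare}. Apply \eqref{inv} with $r=0$, $q=n$ and $g=1$. Here $\mu_0(g_0)=1$ and $\mu_0(D_0)=\eps_0$, so $U\leq e^{C\Ea}$. This gives $\EE(1/Z_n)\leq e^{C\Ea}$ and $\QQ^N=\EE\mu_n\leq e^{C\Ea}\QQ$. The upper bound in \eqref{main} follows from Jensen's inequality and $n/N\leq C\Ea$.

Let $f\geq0$ be bounded and supported where $\prod_{j<n}(1+\rho^3h_j/N)\leq t$. By Cauchy-Schwarz and \eqref{prod},
$$
\QQ(f)^2\leq\EE\big(\gamma_{0,n}(f)/\gamma_{0,n}(1)\big)\ \EE\big(\gamma_{0,n}(f)\gamma_{0,n}(1)\big)\leq t\,\QQ^N(f)\,\QQ(f).
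$$
Letting $t$ range over the rationals proves the lower bound in \eqref{path}.

We turn to the lower bound in \eqref{main}. Since $Z_{q+1}\mu_{q+1}(h_{q+1})=Z_qm_q(h_q)$,
\begin{equation}\label{tele}
Z_n=\prod_{q<n}\frac{m_q(h_q)}{\mu_q(h_q)} .
\end{equation}
The logarithms of all these terms are integrable, by (H1) and \eqref{sqrt}. The bound \eqref{A2} of the appendix therefore gives
\begin{equation}\label{low}
-\EE\log Z_n+\frac n{2N}\geq c\sum_{q<n}\EE\Big(\frac{\mu_q(F_q)}{\mu_q(h_q)^2}\Big).
\end{equation}

Fix $r\leq q<n$ with $\eps_{r,q}\leq1$. Put $f=f_{r,q}=F_q\,1\{\ell_q=r,\ H_{r,q}\leq N\}$ and $\gamma=\gamma_{r,q}$. Where $\EE_r\gamma(f)>0$, let $\widehat\EE_r$ denote $\EE_r$ reweighted by $\gamma(f)/\EE_r\gamma(f)$. Proposition~\ref{P2} gives
$$
\widehat\EE_r\big(1/\gamma(1)\big)\leq C,\qquad\widehat\EE_r\big(\gamma(h_q)\big)\leq C\mu_r(h_r).
$$
The map $(x,y)\mapsto x^{-1}y^{-2}$ is convex on $(0,\infty)^2$. By Jensen's inequality and \eqref{fresh},
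$$
\EE_r\Big(\frac{\mu_q(f)}{\mu_q(h_q)^2}\Big)=\EE_r\Big(\gamma(f)\,\frac{\gamma(1)}{\gamma(h_q)^2}\Big)\geq c\,\eta_q(f)\,\frac{\theta_r}{\mu_r(h_r)^2}.
$$
By H\"older's inequality and Lemma~\ref{L3}, $\EE(\theta_r/\mu_r(h_r)^2)\geq(\EE\theta_r)^3/(\EE\mu_r(h_r))^2\geq c$. So the right side of \eqref{low} is at least $c\sum\eta_q(f_{r,q})$, the sum being over the pairs with $\eps_{r,q}\leq1$.

On every path with $I_r=1$, subadditivity of $x/(1+x)$ gives
$$
\sum_{r\leq q<T_r}(1-\kappa_q)\,1\{H_{r,q}\leq N\}\geq\tfrac12\big(1\wedge(H_{r,T_r}/N)\big)\geq\tfrac12(1-\Pi_r).
$$
Hence the sum of $\eta_q(f_{r,q})$ over all pairs is at least $c\eps_{0,n}$. By \eqref{tails} and \eqref{long}, the pairs with $\eps_{r,q}>1$ contribute at most $C\bar\eps\,\eps_{0,n}$. When $\Delta$ is small, this is less than half of the previous bound. Together with \eqref{compare}, this completes the proof.\qed

\subsection{Proof of Theorem \ref{T2}}

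The time indices and test functions below may depend on $N$, so all limits are uniform in them. By Proposition~\ref{P1} and \eqref{sqrt}, $\bar\eps\to0$ and $\EE\mu_r(D_r)\to0$. We twice use the following fact:
\begin{equation}\label{fact}
x>0,\quad\EE x\leq1+o(1),\quad\EE(1/x)\leq1+o(1)\quad\Longrightarrow\quad\EE|1/x-1|\to0 .
\end{equation}
Indeed, $x+1/x-2$ is non-negative and its mean tends to $0$. So $x\to1$ in probability, and $\EE|1/x-1|=\EE(1/x-1)+2\EE(1-1/x)_+\to0$.

\medskip\noindent\textbf{Step 1: a law of large numbers.} Let $g$ be admissible at time $q$, and suppose $\eps_{p,q}\to0$. By \eqref{rec}, \eqref{inv} and \eqref{fact},
\begin{equation}\label{lln0}
\gamma_{p,q}(g)/\mu_p(g_p)\to1\quad\text{in probability.}
\end{equation}
Choose $p=(q-\lfloor\bar\eps^{-1/2}\rfloor)\vee0$. Then $\mu_p(g_p)/\mu_p(h_p)-\eta_q(g)\to0$ in mean. It vanishes if $p=0$, and otherwise Lemma~\ref{L1} and \eqref{sqrt} apply. Dividing \eqref{lln0} by the same statement for $g=1$, and then using linearity, we obtain
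\begin{equation}\label{lln}
\mu_q(f)-\eta_q(f)\to0\quad\text{in probability}
\end{equation}
for all functions $f$ of $(X_q,I_q)$ with $|f|\leq\rho h_q$. In particular $\theta_q-\bar\theta_q\to0$ in probability. Combining \eqref{lln0} and \eqref{lln} shows also that
\begin{equation}\label{slow}
Z_q/Z_p\to1\quad\text{in probability whenever }\eps_{p,q}\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: the system seen from a large weight.} Put $\omega_q=1\wedge(|\mu_q(h_q)-1|+\mu_q(F_q))$. We show that, for functions $f_q$ on $S_q$ with $|f_q|\leq F_q$,
\begin{equation}\label{palm}
\sum_{q<n}\EE\big(\omega_q\,\mu_q(F_q)\big)=o(\Sa),\qquad\sum_{q<n}\Big|\EE\Big(Z_q^{iu}\,[\mu_q(f_q)-\eta_q(f_q)]\Big)\Big|=o(\Sa).
\end{equation}

Let $\delta\to0$ so slowly that $\bar\eps=o(\delta^2)$ and the sum in (H4) is $o(\delta\Sa)$. We split each term according to the value $r$ of $\ell_q$, and discard two parts.
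\begin{itemize}
\item The pairs with $\eps_{r,q}>\delta$. By \eqref{tails}, \eqref{apriori}, \eqref{long} and \eqref{compare}, their total contribution is at most $C\delta^{-2}\bar\eps\,\Sa=o(\Sa)$.
\item For the other pairs, the paths with $H_{r,q}>\delta N$. By \eqref{apriori}, these contribute at most $C\sum_q\QQ(1-\kappa_q;H_{\ell_q,q}>\delta N)$. By (H4) and \eqref{age}, this is at most $o(\Sa)+Cne^{-(\log N)^2/\rho}=o(\Sa)$.
\end{itemize}
It is thus enough to prove the following. If $\eps_{r,q}\leq\delta$ and $f\leq F_q$ is an $(r,q)$-function supported on $\{H_{r,q}\leq\delta N\}$, then
\begin{equation}\label{palm2}
\EE\big(\omega_q\,\mu_q(f)\big)=o(\eta_q(f)),\qquad\EE\big(Z_q^{iu}\mu_q(f)\big)=\eta_q(f)\big(\EE Z_q^{iu}+o(1)\big).
\end{equation}

We may assume $\eta_q(f)>0$. Write $\gamma=\gamma_{r,q}$, and let $\widehat\PP$ have density $\gamma(f)/\EE\gamma(f)$ with respect to the law of the particle system. By \eqref{fresh} and Step 1, $\EE\gamma(f)\sim\eta_q(f)$. On the generations before $r$, the density of $\widehat\PP$ is $\theta_r/\EE\theta_r$. This is bounded and tends to $1$ in probability.

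For admissible $g$ put $x=\gamma(g)/\mu_r(g_r)$. Proposition~\ref{P2} gives
$$
\widehat\EE x\leq e^{\rho^3\delta},\qquad\widehat\EE(1/x)\leq e^{C\delta}\big(1+C\,\EE\mu_r(D_r)\big).
$$
So \eqref{fact} applies under $\widehat\PP$. Moreover $\mu_r(g_r)\geq\rho^{-2}$, and $\mu_r(g_r)-\eta_q(g)\to0$ in $\widehat\PP$-probability by \eqref{lln}. Therefore
$$
\widehat\EE\,\big|\eta_q(g)/\gamma(g)-1\big|\to0 .
$$
Taking $g=1$, $h_q$ and $h_q+F_q$ shows that $Z_q/Z_r=\gamma(1)\to1$ and $\omega_q\to0$ in $\widehat\PP$-probability. It also shows that, for any random variable $V$ with $|V|\leq1$,
$$
\EE\big(V\mu_q(f)\big)=\EE\gamma(f)\ \widehat\EE\big(V/\gamma(1)\big)=\eta_q(f)\big(\widehat\EE V+o(1)\big).
$$
The choice $V=\omega_q$ gives the first half of \eqref{palm2}. For the second half, $Z_r$ depends only on the generations before $r$, so by \eqref{slow}
$$
\widehat\EE Z_q^{iu}=\widehat\EE Z_r^{iu}+o(1)=\EE Z_r^{iu}+o(1)=\EE Z_q^{iu}+o(1).
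$$

\medskip\noindent\textbf{Step 3: conclusion.} Constants may now depend on $u$. Let $s=-iu$, and let $\Da_{s,q}$ and $\Lambda_{s,q}$ be the objects of Lemma~\ref{LA} for $h=h_q$. By \eqref{A3},
\begin{equation}\label{iid}
\Da_{s,q}(\eta_q)=\eta_q(\Lambda_{s,q})+\mathcal O\big(\Delta\,\eta_q(F_q)\big).
\end{equation}
Applying \eqref{A3} to $\mu_q$ as well, and using \eqref{palm}, we get
\begin{equation}\label{swap}
\sum_{q<n}\Big|\EE\Big(Z_q^{iu}\,[\Da_{s,q}(\mu_q)-\Da_{s,q}(\eta_q)]\Big)\Big|=o(\Sa).
\end{equation}
For $u=0$, \eqref{tele} and \eqref{A1} then give $-\EE\log Z_n=\sum_q\eta_q(\Lambda_{0,q})+o(\Sa)$. This is \eqref{first}, because $NL(h_q/N)\geq F_q/2$.

For $u\neq0$, put $\varphi_q=\EE\big((Z_q\mu_q(h_q))^{iu}\big)$ and $a_q=\Da_{s,q}(\eta_q)/\Gamma(s)$. Then $\varphi_0=1$, $\varphi_n=\EE Z_n^{iu}$ and $|a_q|\leq C\eta_q(F_q)$. By \eqref{A1}, $|1+a_q|\leq1$ and
$$
\varphi_{q+1}-\varphi_q=\EE\big(Z_q^{iu}\,\Da_{s,q}(\mu_q)\big)/\Gamma(s).
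$$
By \eqref{lln}, $\EE Z_q^{iu}=\varphi_q+o(1)$. Hence \eqref{swap} yields $\sum_q|\varphi_{q+1}-(1+a_q)\varphi_q|=o(\Sa)$, and so $\varphi_n=\prod_q(1+a_q)+o(\Sa)$. If $\Sa$ is bounded, then $\sum_q|a_q|^2\leq C\Delta\Sa\to0$, and \eqref{law} follows from \eqref{iid}.\qed

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C1}}

\textbf{Proof of Theorem \ref{T3}.} Replace the last potential $G_{n-1}$ by $h$, and $S_n$ by a single point. With $s_n=h$, the new model satisfies (H1)--(H3) with a constant independent of $n$. It has $h_p=h$ for all $p<n$, and under $\QQ$ the chain $(X_p)_{p<n}$ is stationary with kernel $P$. Also $\Delta=\Sa/n=\eta(h^2/(N+h))\to0$.

The new estimate is $Z_{n-1}m_{n-1}(h)$. The extra factor tends to $1$ in probability by \eqref{slow}, whose proof does not use (H4). Its logarithm has bounded mean by \eqref{sqrt}. So Theorems~\ref{T1} and~\ref{T2} for the new model give the limit laws of $Z_n$. Along horizons that grow fast enough and realize the chosen limit point, they also give the behaviour of $b_N$.

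(i) Suppose $\eta^h(h)=\eta(h^2)<\infty$. For every $K$, the $q$-th term in (H4) is at most
$$
N^{-1}\big[\eta^h(h;h>K)+Kk\,\eta^h(h)/N\big].
$$
Hence (H4) holds. By dominated convergence, $N^2\eta(L(h/N))\to\eta(h^2)/2$ and $N^2\eta(L_u(h/N))\to iu(iu-1)\eta(h^2)/2$. Both claims follow from Theorem~\ref{T2}.

Suppose now $\eta(h^2)=\infty$. We have $1-\Pi_r\geq H_{r,T_r}/(N+H_{r,T_r})$. Keep only the first $k$ terms of $H_{r,T_r}$ and truncate each of them at $K$. With \eqref{age}, this gives
$$
\eps_{0,n}\geq\frac1{N+kK}\sum_{q<n}\QQ\big(h(X_q)\wedge K;\ \ell_q>q-k\big)\geq\frac{n\,[\eta^h(h\wedge K)-CKe^{-k/\rho}]}{N+kK}.
$$
Use \eqref{main} and \eqref{compare}, and let $n$, $N$, $k$ and $K$ tend to infinity in this order. We obtain $Nb_N\to\infty$.

(ii) By Karamata's theorem \cite{bgt}, for continuous $\chi$ with $|\chi(x)|=\mathcal O(x^2/(1+x))$ on $(0,\infty)$,
$$
\frac{\eta(\chi(h/N))}{\eta(h>N)}\to\int_0^\infty\chi(x)\,\alpha x^{-\alpha-1}dx .
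$$
So $\Sa/n$ is of order $N\eta(h>N)$, and Theorem~\ref{T1} gives $b_N=N^{1-\alpha+o(1)}$. Condition \eqref{pair} implies (H4), because $f_N/2\leq1-\kappa_q\leq f_N$ and $x\mapsto1\wedge x$ is subadditive. The remaining claims follow from Theorem~\ref{T2} and
$$
\int_0^\infty L(x)\,\alpha x^{-\alpha-1}dx=\int_0^\infty\frac{x^{1-\alpha}}{1+x}\,dx=\frac\pi{|\sin\pi\alpha|}.
$$
This proves the theorem.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{C1}.} Put $\vartheta=(a-1)/2$. The ground state transform of $e^{-\tau\mathcal H}$ is the Ornstein-Uhlenbeck kernel. Thus $P^k(x,\cdot)=\mathcal N(e^{-k\tau}x,\frac12t_kI)$ with $t_k=1-e^{-2k\tau}$, and
$$
h=(1+\vartheta)^{-d/2}e^{\vartheta|x|^2},\qquad\eta(dx)\propto e^{-(1+\vartheta)|x|^2}dx,\qquad\eta^h=\mathcal N(0,\tfrac12I).
$$
A Gaussian integral gives
$$
\lambda^{-k}Q^k(1)=h\,P^k(1/h)=(1+\vartheta t_k)^{-d/2}\exp\Big\{\vartheta|x|^2\Big(1-\frac{1-t_k}{1+\vartheta t_k}\Big)\Big\}.
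$$
This proves (H1) and shows that $G\geq\lambda$ outside a large ball $B$. The kernel $Q$ has a positive continuous density. So (H2) holds with $\psi_p=1$, $s_p=\delta1_B$ and $\nu_p$ uniform on $B$ for $p\geq1$. If $B$ is large enough, Remark~\ref{R1} applies with $W=h\,(1+|x|^2)$. The model is therefore regular.

For $a<3$ we have $\eta(h^2)=(1-\vartheta^2)^{-d/2}$, and Theorem~\ref{T3}(i) applies. In general $(1+\vartheta)|x|^2$ has the Gamma law with shape $d/2$ under $\eta$, and $\alpha=(1+\vartheta)/\vartheta$. Hence
$$
\eta(h>N)\sim(1+\vartheta)^{-\alpha d/2}\,\frac{(\alpha\log N)^{d/2-1}}{\Gamma(d/2)}\,N^{-\alpha}.
$$
In particular $\eta^h(f_N)$ decays polynomially in $N$.

Nelson's inequality \cite{nelson} states that $\EE(f(Y)f(Y'))\leq(\EE f(Y)^{1+r})^{2/(1+r)}$ for $f\geq0$, when $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $r'I$ and $0\leq r'\leq r$. Take $r=e^{-\tau}$. Since $f_N\leq1$, the left side of \eqref{pair} is at most $\eta^h(f_N)^{2/(1+r)}$, so \eqref{pair} holds. The case $a>3$ is now Theorem~\ref{T3}(ii).

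For $a=3$ we use \eqref{first}. The measure $h^2\eta$ is then $(2\pi)^{-d/2}dx$, so
$$
N^2\eta\big(L(h/N)\big)\sim\tfrac12(2\pi)^{-d/2}\,\mathrm{Vol}\{|x|^2\leq\log N\}=\frac{(\frac12\log N)^{d/2}}{2\,\Gamma(d/2+1)} .
$$
This proves the corollary.\qed

\appendix

\section{Estimates for Independent Samples}

Here $m$ is the empirical measure of independent variables $\xi^1,\dots,\xi^N$ with law $\mu$.

\begin{proof}[Proof of Lemma \ref{L2}]
Let $Y=N^{-1}(1+\sum_{i\geq2}g(\xi^i))$. It is independent of $\xi^1$, and
$$
1\leq Y\leq m(g)\leq Y\big(1+g(\xi^1)/N\big).
$$
By exchangeability,
$$
\EE\frac{m(f)}{m(g)}=\EE\frac{f(\xi^1)}{m(g)}\leq\mu(f)\,\EE\frac1Y,\qquad 1=\EE\frac{g(\xi^1)}{m(g)}\geq\mu\Big(\frac g{1+g/N}\Big)\EE\frac1Y .
$$
This proves the first bound. The second follows from $\EE(m(f)m(g))\leq\mu(f)\mu(g)+\mu(fg)/N$ and $\mu(g)\geq1$. The last assertion holds because $(1+2x)(1-x)\geq1$ on $[0,1/2]$.
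\end{proof}

Let $N\geq4$, and let $h\geq1/\rho$ satisfy $z:=\mu(h)<\infty$. Put $F=h^2/(N+h)$ and $\omega=1\wedge(|z-1|+\mu(F))$. For $s\in i\RR$ define
$$
J_t=\mu(e^{-th/N})^N-e^{-tz}\geq0,\qquad\Da_s(\mu)=\int_0^\infty t^{s-1}J_t\,dt .
$$

\begin{lem}\label{LA}
We have
\begin{gather}
\Da_0(\mu)=\log z-\EE\log m(h),\qquad\Da_s(\mu)=\Gamma(s)\big(\EE\,m(h)^{-s}-z^{-s}\big)\quad(s\neq0),\label{A1}\\
\Da_0(\mu)\geq c\,\mu(F)/z^2-1/(2N),\label{A2}\\
|\Da_s(\mu)-\mu(\Lambda_s)|\leq C\,\omega\,\mu(F),\qquad|\Lambda_s|\leq CF,\label{A3}
\end{gather}
where
$$
\Lambda_0=NL(h/N)-\frac1{2N},\qquad\Lambda_{-iu}=\Gamma(-iu)\Big[NL_u(h/N)-\frac{iu(iu-1)}{2N}\Big]\quad(u\neq0).
$$
\end{lem}

\begin{proof}
The integral $\int_0^\infty t^{s-1}(e^{-ty}-e^{-tz})\,dt$ equals $\log(z/y)$ if $s=0$, and $\Gamma(s)(y^{-s}-z^{-s})$ otherwise. Since $\log m(h)$ is integrable, Fubini's theorem gives \eqref{A1}.

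Let $\phi(x)=e^{-x}-1+x$, which lies between $\frac12x^2/(1+x)$ and $x^2/(1+x)$. Put $B_t=N\mu(\phi(th/N))$, so that $\mu(e^{-th/N})=1-tz/N+B_t/N$. For $t\leq1/z$, convexity gives
$$
\mu(e^{-th/N})^N\geq(1-tz/N)^N+B_t(1-1/N)^{N-1}\geq e^{-tz}-(tz)^2/N+B_t/e .
$$
In this range $t\leq\rho$, so $B_t\geq ct^2\mu(F)$. Integrating against $dt/t$ over $(0,1/z)$ proves \eqref{A2}.

For \eqref{A3}, let $\chi_t=N\phi(th/N)-t^2/(2N)$, so that $\Lambda_s=\int_0^\infty t^{s-1}e^{-t}\chi_t\,dt$. We have $N\phi(th/N)\leq t(1+t)F$ and $F\geq c/N$. Hence $|\chi_t|\leq Ct(1+t)F$, $\ |\Lambda_s|\leq CF$ and $\omega\geq c/N$. It remains to show that
\begin{equation}\label{A4}
|J_t-e^{-t}\mu(\chi_t)|\leq C\,t\,e^{-ct}\,\omega\,\mu(F).
\end{equation}
By the mean value theorem,
$$
J_t=\big(B_t-N\phi(tz/N)\big)\,\zeta^{N-1},\qquad\text{where }\ e^{-tz/N}\leq\zeta\leq\mu(e^{-th/N})\leq e^{-t/(\rho N)} .
$$
Thus $J_t\leq t(1+t)e^{-t/(2\rho)}\mu(F)$, which proves \eqref{A4} when $\omega=1$.

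If $\omega<1$, then $z\leq2$. By Taylor's formula, the first factor of $J_t$ differs from $\mu(\chi_t)$ by at most $Ct^2(1+t)\omega/N$. For the second factor,
$$
|\zeta-e^{-t/N}|\leq(B_t+t|z-1|)/N\leq t(1+t)\,\omega/N .
$$
Both $\zeta$ and $e^{-t/N}$ are at most $e^{-t/(\rho N)}$, so
$$
|\zeta^{N-1}-e^{-t}|\leq t(1+t)e^{-t/(2\rho)}\omega+te^{-t/2}/N\leq Ce^{-ct}\omega .
$$
Together with $1/N\leq C\mu(F)$, these estimates give \eqref{A4}.
\end{proof}

\end{document}
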